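\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{diag}}

\title{A Shifting Technique for Solving M-matrix Algebraic Riccati Equations to Small Entrywise Mixed Error at a Cost Independent of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsymmetric algebraic Riccati equations whose coefficients form an M-matrix of order $N$, given by a triplet representation. The work required by the doubling algorithm grows without bound when the equation approaches the critical case or contains widely separated scales. We remove both effects by two shifts that preserve the M-matrix structure. Given $0<\epsilon\le1$, a deterministic algorithm multiplies one block row of the M-matrix by a number $s\in[1,1+\epsilon]$ and finds the minimal nonnegative solution of the resulting equation with relative error at most $\epsilon$ in every entry. It uses $O(N^7\log(N/\epsilon))$ arithmetic operations and comparisons, and mantissas of $O(N^2\log N\log(N/\epsilon))$ bits suffice. The constants are absolute, and the M-matrix may be critical or reducible. No algorithm with a bounded number of rational operations can give the same guarantee with $s=1$.
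\end{abstract}

\section{Introduction}
This paper concerns the cost of solving the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{NARE}
XCX-XD-AX+B=0,
\end{equation}
where $A$ and $D$ are square of orders $m$ and $n$. Its dual equation is
\begin{equation}\label{DNARE}
YBY-YA-DY+C=0 .
\end{equation}
We assume that
\begin{equation}\label{Mmatrix}
M=\bb D&-C\\-B&A\eb
\end{equation}
is an M-matrix of order $N=m+n$, given by its off-diagonal entries, a vector $v>0$ and the vector $Mv\ge0$. Such a \emph{triplet representation} exists for all nonsingular and all irreducible M-matrices. It covers the equations of transport theory~\cite{JL} and of fluid queues~\cite{NP}. The solution of interest is the minimal nonnegative one, $X(M)$. Up to scaling, its entries are probabilities, and the small ones are often wanted to high relative accuracy.

For dense problems the method of choice is the structure-preserving doubling algorithm (SDA)~\cite{GLX}; see~\cite{INP} for a recent account. Its number of steps grows like the logarithm of the ratio between the largest diagonal entry of $M$ and the gap that separates the two central eigenvalues of $JM$, where $J=\dg(I_n,-I_m)$. In the critical case this gap vanishes and the convergence is linear~\cite{CCGHLX}. The SDA has been improved in two directions.

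The first is speed. Guo, Iannazzo and Meini~\cite{GIM} shift a zero eigenvalue of $JM$ away from the origin. Iannazzo and Poloni~\cite{IP} enlarge a whole group of small eigenvalues after computing its invariant subspaces. These shifts may destroy the sign pattern of $M$. Chiang and Lin~\cite{CL} proved that, for the critical transport equation, both zero eigenvalues can be moved while $M$ remains an M-matrix. Their paper is our starting point.

The second is accuracy. Xue, Xu and Li~\cite{XXL}, Nguyen and Poloni~\cite{NP} and Xue and Li~\cite{XL} developed entrywise accurate forms of doubling, and Addis~\cite{Addis} combined them with a shift for singular $M$. The two aims can conflict, as the experiments on square roots in~\cite{BIMM} show. All these accurate methods rely on the GTH form of Gaussian elimination~\cite{GTH,AXY}, which solves a \emph{linear} M-matrix system with a cost and an accuracy that depend only on its order. To our knowledge, no comparable result is available for \eqref{NARE}. The polynomial bounds of~\cite{SEY} for the related quasi-birth-death equations depend on the binary length of the rational data, and hence on the size of the smallest coefficient.

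Our contribution is to show that shifts inside the class of M-matrices remove this dependence for every equation \eqref{NARE} with a triplet representation. Put
\begin{equation}\label{Ms}
M_s=\dg(I_n,sI_m)\,M .
\end{equation}
For $0<\epsilon\le1$ we compute, in $O(N^7\log(N/\epsilon))$ operations, a number $s$ and a matrix $\widetilde X$ with
\begin{equation}\label{goal}
1\le s\le1+\epsilon,\qquad |\widetilde X-X(M_s)|\le\epsilon X(M_s)\quad\mbox{entrywise}.
\end{equation}
This is a mixed backward and forward error bound. The mantissa length also depends only on $N$ and $\epsilon$. The backward error cannot be avoided in general. One may, however, take $s=1$ when a bound $\overline K$ is known for
\begin{equation}\label{Kdef}
K(M)=\tr(I_m-XY)^{-1}+\tr(I_n-YX)^{-1},
\end{equation}
where $Y$ is the minimal nonnegative solution of \eqref{DNARE}. The cost is then $O(N^6\log(\overline K/\epsilon))$, however small the eigenvalue gap is.

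The \emph{drift shift} \eqref{Ms} makes $K$ small. The \emph{pivot shift} closes the large gaps between the GTH pivots of $M$. It changes some entries of $X$ by arbitrarily large factors, but it nearly preserves a recognizable set of entries, and these determine the others. Several general ideas are borrowed. Perturbing the input to improve its conditioning is used for eigenvalue problems in~\cite{BGKS}. Replacing data by data of bounded range is familiar from~\cite{FT}. The separation of fast and slow states comes from nearly decomposable Markov chains~\cite{Courtois}.

Section 2 collects the tools. Section 3 analyzes the two shifts. Section 4 presents the algorithm and proves the main result, Theorem~\ref{thm:main}. Section 5 treats rounding errors and the necessity of $s$, and Section 6 concludes.

\section{Preliminaries}
Inequalities and absolute values of matrices are entrywise. We write $\|\cdot\|$ for the $\infty$-norm, $\one$ for a vector of ones and $e_i$ for a coordinate vector. The letter $c$ denotes absolute constants, not always the same. For nonnegative arrays, $d(U,U')$ is the least $\theta\ge0$ such that $e^{-\theta}U\le U'\le e^{\theta}U$.

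\subsection{Definitions and Theorems}
The similarity by $\dg(v)$ only rescales the entries of $X$ and $Y$. We therefore assume throughout that $M\one\ge0$. The \emph{data} of $M$ are its row sums and the moduli of its off-diagonal entries. GTH elimination obtains the data of the Schur complements, and solves systems with nonnegative right-hand sides, without subtraction.

\begin{theorem}[\cite{Guo2001,Guo2013,BIM}]\label{thm:basic}
Let $M$ be nonsingular. Then \eqref{NARE} and \eqref{DNARE} have minimal nonnegative solutions, with $X\one\le\one$, $Y\one\le\one$ and $\rho(XY)<1$. The matrices
\[
R=D-CX,\qquad S=A-XC,\qquad \widehat R=A-BY
\]
are nonsingular M-matrices. Moreover, $X\le Z$ for every $Z\ge0$ such that $ZCZ-ZD-AZ+B\le0$.
\end{theorem}

In particular $R\one\ge0$ and $\widehat R\one\ge0$, so $e^{-xR}$ and $e^{-x\widehat R}$ are substochastic. Also $K(M)\ge N$.

Singular matrices will be treated as limits. Let $\Delta\ge0$ be diagonal, with $M+t\Delta$ nonsingular for $t>0$. By the last assertion of the theorem, $X(M+t\Delta)$ increases as $t\downarrow0$ and lies below every nonnegative solution for $M$. Its limit solves \eqref{NARE}. Hence
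\begin{equation}\label{limit}
X(M+t\Delta)\uparrow X(M),\qquad K(M+t\Delta)\le K(M),
\end{equation}
where $K(M)=\infty$ if $\rho(XY)=1$.

\begin{lemma}\label{lem:paths}
Let $U\ge0$, $\rho(U)<1$, $Q=(I-U)^{-1}$ and $\tr Q\le\kappa$. Then $(U^t)_{ii}\le1$, and the following properties hold.
\begin{itemize}
\item[a.] $(t+1)U^t\le\sum_{r=0}^t\tr(U^r)\,U^{t-r}$, and $Q^2\le\kappa Q$.
\item[b.] $\sum_{r,t=0}^{L}U^re_ie_i^\top U^t\le\bigl(\sum_{r=0}^L(U^r)_{ii}\bigr)\sum_{t=0}^{2L}U^t$.
\item[c.] $\sum_{t<L}U^t\ge(1-\kappa/L)Q$. If $d(U,U')\le\theta\le1/(8\kappa)$, then $\rho(U')<1$ and $d(Q,(I-U')^{-1})\le2\kappa\theta$.
\item[d.] If $U\one\le\one$, then $\|Q\|\le\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $(U^t)_{ii}\le\rho(U)^t$. Let $f_i(r)$ be the vector of total weights of the paths that first reach $i$ at step $r$, with $f_i(0)=e_i$. Splitting paths at that step gives
\[
U^te_i=\sum_{r=0}^t(U^r)_{ii}\,f_i(t-r),\qquad \sum_{r=0}^tf_i(r)e_i^\top U^{t-r}\le U^t .
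\]
These relations imply (b), and also
$\sum_{r\le t}U^re_ie_i^\top U^{t-r}\le\sum_{r\le t}(U^r)_{ii}U^{t-r}$.
Summing over $i$, and then over $t$, proves (a).

Next, $L\sum_{t\ge L}U^t\le Q^2\le\kappa Q$. Since $(QU)^jQ\le\kappa^jQ$, the resolvent identity and the Neumann series give
\[
(1-\kappa\theta)Q\le\sum_t(e^{-\theta}U)^t,\qquad
\sum_t(e^{\theta}U)^t\le\frac{Q}{1-\kappa(e^\theta-1)} .
\]
This proves (c). In (d) we have $\sum_rf_j(r)\le\one$, so $Q_{ij}\le Q_{jj}$.
\end{proof}

By scaling, the inverse $T$ of a nonsingular M-matrix satisfies $T^2\le(\tr T)T$. If that M-matrix has nonnegative row sums, then also $\|T\|\le\tr T$.

We need the steepest increase property, which was conjectured by O'Cinneide. A \emph{phase-type density of order $r$} is a function $f(x)=\alpha^\top e^{-xR_0}R_0\one$, where $\alpha$ is a probability vector and $R_0$ is a nonsingular M-matrix of order $r$ with $R_0\one\ge0$.

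\begin{theorem}[Yao \cite{Yao}]\label{thm:yao}
For a phase-type density $f$ of order $r$, the function $f(x)/x^{r-1}$ is nonincreasing on $(0,\infty)$.
\end{theorem}

\begin{lemma}\label{lem:harnack}
If $R$ is any nonsingular M-matrix of order at most $N$, then
\[
e^{-xR}\le(x/x')^Ne^{-x'R}\quad(0<x'\le x),\qquad |Re^{-xR}|\le c^Nx^{-1}e^{-xR/2}.
\]
\end{lemma}
\begin{proof}
Put $U(x)=e^{-xR}$ and fix $j$. Restrict $R$ to the support of $R^{-1}e_j$ and apply the diagonal similarity given by this vector. The new vector of row sums is a positive multiple of $e_j$. Thus $U_{ij}$ is a multiple of a phase-type density, and Theorem~\ref{thm:yao} gives the first bound.

It follows that $\Gamma(t)=(R+Nt^{-1}I)U(t)\ge0$. Hence $-RU(x)\le N2^Nx^{-1}U(x/2)$. For $x/4\le t\le x/2$ we also have
\[
RU(x)\le\Gamma(t)U(x-t)\le3^N\Gamma(t)U(x/4).
\]
Average over $t$ and use $\int_{x/4}^{x/2}\Gamma(t)\,dt\le(1+N2^N)U(x/4)$.
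\end{proof}

\subsection{SDA Algorithm}
We use the triplet form of the SDA~\cite{NP,XL}. Choose $\gamma>0$ with $\gamma\ge2\max_iM_{ii}$ and write $P_k=\bb E_k&G_k\\H_k&F_k\eb$. Starting from
\[
[\,P_0\;\;w_0\,]=(\gamma I+M)^{-1}[\,\gamma I-M\;\;\;2M\one\,],
\]
set $P_k'=\dg(E_k,F_k)$, $P_k''=\bb0&G_k\\H_k&0\eb$ and
\begin{equation}\label{SDA}
[\,P_{k+1}\;\;w_{k+1}\,]=[\,P_k''\;\;w_k\,]+P_k'\,(I-P_k'')^{-1}[\,P_k'\;\;w_k\,].
\end{equation}
By induction, $[\,P_k\;\;w_k\,]$ is stochastic and $P_k$ has a positive diagonal. The row sums $P_k'\one+w_k$ of $I-P_k''$ are therefore positive, and GTH elimination applies even for singular $M$.

For the rest of this section let $M$ be nonsingular. Then $H_k\uparrow X$ and $G_k\uparrow Y$~\cite{GLX}. Define
\[
V=(\gamma I-S)(\gamma I+S)^{-1},\qquad W=(\gamma I-R)(\gamma I+R)^{-1}.
\]

\begin{lemma}\label{lem:sda}
We have $V,W\ge0$ and, for $L=2^k$,
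\begin{equation}\label{slab}
V^L=F_k(I-XG_k)^{-1},\quad W^L=(I-G_kX)^{-1}E_k,\quad X=H_k+F_kXW^L .
\end{equation}
Furthermore, with $K=K(M)$, all integers $t\ge0$ and all real $x\ge0$ satisfy
\begin{equation}\label{cross}
V^tXW^t\le KX,\qquad e^{-xS}Xe^{-xR}\le KX,\qquad K\le\tfrac12(N+\gamma\tr M^{-1}).
\end{equation}
\end{lemma}
\begin{proof}
We use a probabilistic reading of doubling; compare~\cite{BNP}. Call the first $n$ indices \emph{down phases} and the others \emph{up phases}. A chain at level $t$ in phase $i$ is killed with probability $(w_0)_i$ and chooses phase $j$ with probability $(P_0)_{ij}$. It then moves one level in the direction of $j$. Formula \eqref{SDA} joins two adjacent blocks of levels. Thus $P_k$ contains the exit probabilities of a block of $2^k$ levels, entered at the top in a down phase or at the bottom in an up phase. In the limit, $X$ contains the first passage probabilities from the up phases to the level below, and $Y$ those from the down phases to the level above.

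Equation \eqref{NARE} gives $W=E_0+G_0XW$ and $V=F_0+VXG_0$, and these linear equations have unique solutions. Hence $W$ is the first passage matrix from the down phases to the level below. Likewise, $(V^t)_{ia}$ is the expected number of visits to the up state $(t,a)$ before level $-1$, starting from $(0,i)$. Splitting paths at their crossings between levels $L-1$ and $L$ proves \eqref{slab}.

After its first visit to $(t,a)$, the chain makes at most $((I-XY)^{-1})_{aa}$ visits there on average, including the first. Therefore
\[
(V^t)_{ia}(XW^t)_{aj}\le((I-XY)^{-1})_{aa}X_{ij}.
\]
Summing over $a$ gives the first bound in \eqref{cross}. The second follows by letting $t\to\infty$ with $\gamma=2t/x$. Finally, $K$ is the sum over all phases $a$ of the expected number of visits to $(0,a)$ from $(0,a)$. This is at most the trace of $(I-P_0)^{-1}=\frac12(I+\gamma M^{-1})$.
\end{proof}

We shall regard $Z\mapsto VZW$ as a nonnegative matrix $\mathcal U$ of order $mn$, indexed by pairs $(i,j)$. Its spectral radius is less than one. Since $F_k\le V^L$,
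\begin{equation}\label{tail}
0\le X-H_k\le\mathcal U^LX,\qquad \mathcal U^tX\le KX .
\end{equation}

\subsection{Spectrum Analysis}
Put
\[
\Phi=\bb I\\X\eb,\qquad \Lambda=[\,X\;\;I\,],\qquad \Psi=(I-YX)^{-1}[\,I\;\;Y\,].
\]
Direct substitution of \eqref{NARE} and \eqref{DNARE} gives
\begin{equation}\label{inv}
\begin{gathered}
M\Phi=J\Phi R,\qquad \Lambda M=-S\Lambda J,\qquad \Psi M=R\Psi J,\\
\Lambda M\Phi=0,\qquad \Psi J\Phi=I,\qquad S(I-XY)=(I-XY)\widehat R .
\end{gathered}
\end{equation}
The eigenvalues of $R$ are the $n$ eigenvalues of $JM$ in the right half-plane, and the other $m$ lie in the left half-plane. Consequently $X$ and $Y$ vary smoothly along a smooth family of nonsingular M-matrices. Differentiating $\Lambda M\Phi=0$ gives $S\dot X+\dot XR=-\Lambda\dot M\Phi$, so
\begin{equation}\label{Xdot}
\dot X=-\int_0^\infty\ell(x)\dot Mh(x)\,dx,\qquad \ell(x)=e^{-xS}\Lambda,\quad h(x)=\Phi e^{-xR}.
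\end{equation}
Differentiating $M\Phi=J\Phi R$ and multiplying by $\Psi$ gives
\begin{equation}\label{Rdot}
\dot R=\Psi\dot M\Phi+R\Omega-\Omega R,\qquad \Omega=-(I-YX)^{-1}Y\dot X .
\end{equation}

\section{Properties of the Shifted NARE}
In this section $M$ is nonsingular. We first make $K$ small and then use this to close the gaps between the scales of $M$.

\subsection{Drift Shift}
In a fluid queue, \eqref{Ms} changes the upward speeds relative to the downward ones, much as the angular shift does in the transport equation~\cite{JL}. A short list of values of $s$ contains a good one for every $M$.

\begin{theorem}\label{thm:drift}
Let $0<\omega\le N^{-2}$. At least one of the numbers $s=1+j\omega$, $1\le j\le N^2$, satisfies
\[
K(M_s)\le N+16\pi N^2/\omega .
\]
\end{theorem}
\begin{proof}
With the dot denoting $s\,d/ds$, we have $\dot M_s=\dg(0,I)M_s$. By \eqref{inv}, $\Psi\dot M_s\Phi=-(I-YX)^{-1}YXR$. Hence \eqref{Rdot} yields
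\begin{equation}\label{logdet}
s\frac{d}{ds}\log\det R=\tr(R^{-1}\dot R)=-\frac{K(M_s)-N}{2}.
\end{equation}

The polynomial $\chi(\lambda,s)=\det(\lambda I-JM_s)$ is monic in $\lambda$ and has total degree $N$. The discriminant of its square-free part is a nonzero polynomial in $s$ of degree at most $N(N-1)$. The $N^2$ open discs of radius $\omega/2$ about the given numbers are disjoint, so one of them contains no zero of the discriminant. On that disc the distinct roots of $\chi$ are holomorphic functions $\lambda(s)$ that never meet. They do not vanish, since $\det M_s=s^m\det M$.

A nonconstant root takes each value $\lambda_0$ at most $N$ times. Otherwise $\chi(\lambda_0,\cdot)$ would vanish identically, and this root would meet the constant root $\lambda_0$. Therefore the range of $\log\lambda$ contains no disc of radius greater than $\pi N$.

Landau's theorem, with the constant of Ahlfors~\cite{Ahlfors}, states that the range of a function $f$ holomorphic for $|s-s_0|<r$ contains discs of every radius less than $r|f'(s_0)|/2$. Thus $|\lambda'/\lambda|\le4\pi N/\omega$ at the center of our disc. Since $\det R$ is a product of $n$ roots and $s\le2$, the result follows from \eqref{logdet}.
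\end{proof}

\subsection{Pivot Shift}
Let $\mathcal I$ be a nonempty proper set of indices, which may contain phases of both directions. Let $T$ be $M_{\mathcal I\mathcal I}^{-1}$, bordered by zeros to order $N$. Then
\begin{equation}\label{schur}
\Sigma=M-MTM
\end{equation}
is the Schur complement of $M_{\mathcal I\mathcal I}$, also bordered by zeros. The pivot shift is
\begin{equation}\label{pivot}
M(\tau)=M+(\tau-1)\Sigma,\qquad 1\le\tau\le\bar\tau .
\end{equation}
This is a nonsingular M-matrix with nonnegative row sums. It has the same $T$, and its Schur complement is $\tau\Sigma$. Write $X(\tau)$ and $K(\tau)$ for its solution and for the number \eqref{Kdef}.

Fix $\kappa\ge64$ and put
\begin{equation}\label{gdef}
g=\kappa^{-4c_0N},
\end{equation}
where $c_0\ge11$ is a sufficiently large absolute integer. We write $a\lesssim b$ if $a\le\kappa^{cN}b$ with $c$ independent of $c_0$. In particular, $a\lesssim\sqrt g$ will imply $a\le g^{1/4}$. Our hypothesis is that, for some $y>0$,
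\begin{equation}\label{gap}
\tr T\le gy,\qquad \bar\tau\max_i\Sigma_{ii}\le g/y,\qquad \min_\tau K(\tau)\le\kappa-1 .
\end{equation}
So $y$ is long compared with the time spent in $\mathcal I$ and short compared with the time scale of the Schur complement. The entries that survive the shift are recognized by
\[
q_{ij}(x,\tau)=(e^{-xS})_{ii}(e^{-xR})_{jj},
\]
where $S$ and $R$ belong to $M(\tau)$. Both factors lie in $[0,1]$.

\begin{theorem}\label{thm:pivot}
Under \eqref{gap}, the following properties hold.
\begin{itemize}
\item[a.] $\|X(\tau)-X(\tau')\|+|K(\tau)-K(\tau')|\lesssim g$ for all $\tau,\tau'$. In particular, $K$ varies by at most $1$ and never exceeds $\kappa$.
\item[b.] $|q_{ij}(x,1)-q_{ij}(y,1)|\lesssim gy/x$ for $0<x\le y$.
\item[c.] If $q_{ij}(y,1)\ge\sqrt g$, then $d(X_{ij}(1),X_{ij}(\bar\tau))\lesssim\sqrt g$.
\end{itemize}
\end{theorem}
\begin{proof}
After multiplying $M$ by $y$, we may assume that $y=1$. Let the dot denote $\tau\,d/d\tau$ and put $\zeta=\sqrt{\tau/\bar\tau}$. Then $\dot M=\tau\Sigma$ has diagonal at most $g\zeta^2$ and norm at most $2g\zeta^2$. The bounds will be independent of $\bar\tau$ because
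\begin{equation}\label{zeta}
\int_1^{\bar\tau}\zeta\,\frac{d\tau}{\tau}\le2 .
\end{equation}

Consider a value of $\tau$ with $K(\tau)\le\kappa$, and write $M$ for $M(\tau)$. By Lemma~\ref{lem:paths}(d) and \eqref{inv}, the norms of $(I-XY)^{-1}$, $(I-YX)^{-1}$, $\Psi$, $\ell(x)$ and $h(x)$ are $\lesssim1$. Also $\ell(x)h(x)\le2\kappa X$ by \eqref{cross}. Set $\phi(x)=\ell(x)\dot Mh(x)$. Our main estimate is
\begin{equation}\label{far}
|\phi(x)|\lesssim gx^{-2}X\qquad(x\ge1).
\end{equation}

To prove it, use $\dot M=M-MTM$ and \eqref{inv} to write
\[
\phi(x)=e^{-xS}S\,\Lambda JTJ\Phi\,Re^{-xR}.
\]
Lemma~\ref{lem:harnack} gives $|\phi(x)|\lesssim x^{-2}\ell(x/2)\,T\,h(x/2)$. Since
$\int_0^\infty te^{-tM_{\mathcal I\mathcal I}}dt=M_{\mathcal I\mathcal I}^{-2}\le gM_{\mathcal I\mathcal I}^{-1}$,
the times $t>2g$ contribute at most half of each entry of $M_{\mathcal I\mathcal I}^{-1}=\int_0^\infty e^{-tM_{\mathcal I\mathcal I}}dt$. Hence
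\begin{equation}\label{Tbound}
T\le2\int_0^{2g}e^{-tM}dt .
\end{equation}
Consider the process whose phase has generator $-M$ and whose level moves at unit speed in the direction of the phase. Its generator $-J\partial_x-M$ annihilates $h$, so $h$ is a martingale along the process. Started at level $x/4$, the process stays in $[x/8,3x/8]$ up to time $2g$. On this interval $h\ge4^{-N}h(x/2)$ by Lemma~\ref{lem:harnack}. Therefore
\[
e^{-tM}h(x/2)\le4^Nh(x/4)\qquad(0\le t\le2g).
\]
Together with \eqref{Tbound} and $\ell(x/2)\le2^N\ell(x/4)$, this gives $|\phi(x)|\lesssim gx^{-2}\ell(x/4)h(x/4)$, which proves \eqref{far}.

For part (a), split the integral \eqref{Xdot} at $x=1/\zeta$. Use $\|\phi(x)\|\lesssim g\zeta^2$ on the first part and \eqref{far} on the second. We obtain $\|\dot X\|\lesssim g\zeta$. By symmetry $\|\dot Y\|\lesssim g\zeta$, and so $|\dot K|\lesssim g\zeta$. These bounds hold as long as $K\le\kappa$. By \eqref{zeta}, $K$ cannot move from $\kappa-1$ to $\kappa$. They thus hold for all $\tau$, and (a) follows.

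Next, \eqref{inv} gives
\[
R=\Psi M\Phi=\Psi\dot M\Phi+R\,\Psi JTJ\Phi\,R .
\]
Multiply by $e^{-xR/2}$ on both sides. Since $\|T\|\le g$ and $\|Re^{-xR/2}\|\lesssim1/x$, we get
\begin{equation}\label{flat}
\|Re^{-xR}\|\lesssim g\zeta^2+gx^{-2}\qquad(x>0).
\end{equation}
By \eqref{Rdot}, we also have
\[
\tau\frac{d}{d\tau}e^{-R}=-\int_0^1e^{-(1-x)R}\,\Psi\dot M\Phi\,e^{-xR}dx+e^{-R}\Omega-\Omega e^{-R},
\]
and this has norm $\lesssim g\zeta$. Both estimates hold for $\widehat R$ by symmetry. They pass to $S$ through the similarity in \eqref{inv} and the bounds on $\dot X$ and $\dot Y$. Integration in $x$ proves (b). Integrating first in $\tau$, and then in $x$ from $1$ to $1/\zeta$, gives
\begin{equation}\label{persist}
|q_{ij}(1/\zeta,\tau)-q_{ij}(1,1)|\lesssim g .
\end{equation}

Finally, let $q_{ij}(1,1)\ge\sqrt g$, so that $q_{ij}(1/\zeta,\tau)\ge\sqrt g/2$. The matrix
\[
\beta(x)=\ell(x)(g\zeta^2I-\dot M)h(x)=g\zeta^2\ell(x)h(x)-\phi(x)
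\]
is nonnegative, and $\beta(x+x')=e^{-x'S}\beta(x)e^{-x'R}$. Consequently, by \eqref{far},
\[
\tfrac12\sqrt g\,\beta_{ij}(x)\le\beta_{ij}(x+1/\zeta)\lesssim g\zeta^2X_{ij}\qquad(x\ge0).
\]
Thus $|\phi_{ij}(x)|\lesssim\sqrt g\,\zeta^2X_{ij}$ for every $x\ge0$. Splitting \eqref{Xdot} at $1/\zeta$ once more, we find $|\dot X_{ij}|\lesssim\sqrt g\,\zeta X_{ij}$. Now (c) follows from \eqref{zeta}.
\end{proof}

\section{Advantages of the Shifting Technique Applied to SDA}
We first show how to undo a pivot shift. Assume \eqref{gap}. Let $\sigma\ge\max_iM_{ii}$ satisfy $\sigma y\ge1$, and choose
\begin{equation}\label{Lcond}
L=2^k\ge(\sigma y)^2/g,\qquad\gamma=2L/y .
\end{equation}
Let $E,F,G,H$ be the blocks obtained from $k$ steps of the SDA for the unshifted matrix $M=M(1)$. In general these steps are far too few for convergence. By \eqref{slab}, however, $X=X(1)$ is a fixed point of
\[
\mathcal F(Z)=H+FZ(I-GZ)^{-1}E .
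\]
Given an approximation $Z$ to $X(\bar\tau)$ and a tolerance $\theta$, define
\begin{equation}\label{mask}
Z'_{ij}=\begin{cases}
Z_{ij}&\mbox{if }\;[F(I-ZG)^{-1}]_{ii}\,[(I-GZ)^{-1}E]_{jj}\ge\kappa^3\theta,\\
H_{ij}&\mbox{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:recover}
If $d(Z,X(\bar\tau))\le\theta$ and $g^{1/4}\le\theta\le\kappa^{-11}$, then
\[
d(\mathcal F(Z'),X)\le\kappa^{11}\theta .
\]
This remains true if $E,F,G,H$ and the result of each matrix sum, product and inverse carry an error of at most $1/L$ in the distance $d$.
\end{lemma}
\begin{proof}
Put $\eta=\kappa^3\theta$. For a pair $b=(i,j)$ let $u_b(t)=(\mathcal U^t)_{bb}=(V^t)_{ii}(W^t)_{jj}$. We have $\|R\|/\gamma\le\sigma y/L$, and $(1-z)/(1+z)-e^{-2z}=O(z^3)$. As $W$ and $e^{-2R/\gamma}$ are substochastic, it follows that
\[
\|W^t-e^{-tyR/L}\|\le cL(\sigma y/L)^3\le cg\qquad(0\le t\le L).
\]
The same argument applies to $\widehat R$, and then to $S$ by similarity. Hence
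\begin{equation}\label{discrete}
|u_b(t)-q_{ij}(ty/L,1)|\lesssim g\qquad(0\le t\le L).
\end{equation}
Theorem~\ref{thm:pivot}(a) gives $\|Z-X\|\le3\theta$. Since $G\le Y$, the inverses in \eqref{slab} have norm at most $\kappa$. Replacing $X$ by $Z$ changes them by at most $4\kappa^2\theta$. The number tested in \eqref{mask} therefore differs from $q_{ij}(y,1)$ by at most $10\kappa^2\theta<\eta/4$.

If $b$ passes the test, then $q_{ij}(y,1)\ge\sqrt g$. Theorem~\ref{thm:pivot}(c) shows that $d(Z_b,X_b)\le2\theta$. If $b$ fails, then Theorem~\ref{thm:pivot}(b) and \eqref{discrete} give $u_b(t)\le3\eta/2$ for $\sqrt gL\le t\le L$. Since always $u_b(t)\le1$,
\begin{equation}\label{rare}
\sum_{t=0}^Lu_b(t)\le2\eta(L+1).
\end{equation}

Let $\widehat Z$ agree with $X$ on the pairs that pass and with $H$ on the others. Then $\widehat Z\le X$ and $d(Z',\widehat Z)\le2\theta$. Lemma~\ref{lem:paths}(c) gives
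\begin{equation}\label{first}
d(\mathcal F(Z'),\mathcal F(\widehat Z))\le(4\kappa+2)\theta .
\end{equation}
Moreover,
\[
0\le X-\mathcal F(\widehat Z)=F(I-XG)^{-1}(X-\widehat Z)(I-G\widehat Z)^{-1}E\le\mathcal U^L(X-\widehat Z).
\]
By \eqref{tail}, a failing pair $b$ contributes at most $(\mathcal U^L)_{ab}(\mathcal U^LX)_b$ to entry $a$ of the right-hand side. Apply Lemma~\ref{lem:paths}(a) to both factors, using $\tr\mathcal U^r\le mn$, and then apply Lemma~\ref{lem:paths}(b). With \eqref{rare} and \eqref{tail}, we obtain
\[
(\mathcal U^L)_{ab}(\mathcal U^LX)_b
\le\frac{(mn)^2}{(L+1)^2}\sum_{r=0}^Lu_b(r)\sum_{t=0}^{2L}(\mathcal U^tX)_a
\le4(mn)^2\eta\kappa X_a .
\]
Since $mn\le N^2/4$ and $N\le\kappa$, summation over $b$ gives $X-\mathcal F(\widehat Z)\le\frac1{16}\kappa^{10}\theta X$. Together with \eqref{first}, this yields $d(\mathcal F(Z'),X)\le\kappa^{10}\theta$.

By Lemma~\ref{lem:paths}(c), the additional errors change the tested number, and the value of $\mathcal F$ for given outcomes of the tests, by a relative amount $O(N\kappa/L)$. This is less than $\theta$ and fits within the margins above.
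\end{proof}

We can now describe the algorithm. Its input is $M\ne0$, a power of two $\kappa\ge64$ and a list of trial values $s\in[1,2]$. With $g$ as in \eqref{gdef}, set
\[
\delta=g^4,\qquad L=2^k=\delta^{-4N},\qquad\sigma=16\max_iM_{ii}.
\]
Thus $k=O(N^2\log\kappa)$. Outside the SDA, each inverse $(I-U)^{-1}$ is replaced by the subtraction-free expression
\begin{equation}\label{product}
\prod_{j=0}^{k-1}(I+U^{2^j})=\sum_{t<L}U^t .
\end{equation}

\begin{enumerate}
\item \emph{Pivot shifts.} Perform GTH elimination, always choosing the largest diagonal entry as pivot. After each of the first $N-1$ eliminations, let $p$ be the pivot just used, $\Sigma$ the bordered Schur complement of the current matrix, and $p^+$ its largest diagonal entry.
\begin{itemize}
\item If $0<p^+<\delta p$, add $(\delta p/p^+)\Sigma$ to the current matrix.
\item If $p^+=0$, add $\delta p$ to its diagonal entries at the indices not yet eliminated.
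\end{itemize}
Continue the elimination with the updated Schur complement. This produces matrices $M=M^{(0)},\ldots,M^{(r)}$ with $r<N$. At the $j$th modification, record $y_j=1/(g^2p)$.

\item \emph{Drift shift.} For each trial value $s$, apply $k$ steps of the SDA with $\gamma=2\sigma$ to $M^{(r)}_s$. Keep the value that minimizes
\begin{equation}\label{Kest}
\tr(I-H_kG_k)^{-1}+\tr(I-G_kH_k)^{-1}.
\end{equation}
For this value set $Z=H_k$ and $\theta=g^{1/4}=\kappa^{-c_0N}$.

\item \emph{Recovery.} For $j=r,\ldots,1$, apply $k$ steps of the SDA with $\gamma=2L/y_j$ to $M^{(j-1)}_s$. Form $Z'$ by \eqref{mask}, and replace $Z$ by $\mathcal F(Z')$ and $\theta$ by $\kappa^{11}\theta$. Return $s$ and $\widetilde X=Z$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $M$ be any M-matrix of order $N$ with a given triplet representation, and let $0<\epsilon\le1$.
\begin{itemize}
\item[a.] A number $s$ and a matrix $\widetilde X$ satisfying \eqref{goal} can be computed deterministically with $O(N^7\log(N/\epsilon))$ arithmetic operations and comparisons.
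\item[b.] If a finite bound $\overline K\ge K(M)$ is given, then \eqref{goal} can be achieved with $s=1$ in $O(N^6\log(\overline K/\epsilon))$ such operations.
\end{itemize}
The implied constants are absolute.
\end{theorem}
\begin{proof}
If $M=0$, then $X=0$. Otherwise run the algorithm with the following parameters. In (a), $\kappa$ is the least power of two not below $512N^4/\epsilon$. The trial values are those of Theorem~\ref{thm:drift}, with $\omega$ the largest power of two not above $\epsilon/N^2$. In (b), $\kappa$ is the least power of two not below $64\overline K/\epsilon$, and the only trial value is $1$. A run of the SDA or an evaluation of \eqref{product} costs $O(N^3k)=O(N^5\log\kappa)$ operations. There are $O(N^2)$ of these in (a) and $O(N)$ in (b), which gives the stated counts.

For later use we prove correctness for \emph{perturbed runs}. In such a run, $\sigma$ and the comparisons and parameters of Step 1 need only be correct within a factor $2$. The blocks returned by the SDA and the subsequent matrix operations may carry errors of at most $1/L$ in the distance $d$. Assume first that $M$ is nonsingular.

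The Schur complements are diagonally dominant by rows, so pivoting bounds the entries of both unit triangular factors by $2$. A pivot shift does not alter the part of the factorization already computed. After Step 1, the ratio of each pivot to the preceding one lies between $\delta/c$ and $c$. At every shift we therefore have $\tr T\le c^N/p$, and the new Schur complement has diagonal at most $c\delta p$. Row scaling commutes with the pivot shift. Hence, for each $s\in[1,2]$, the passage from $M^{(j-1)}_s$ to $M^{(j)}_s$ satisfies the first two conditions of \eqref{gap} with $y=y_j$. All these matrices have diagonal at most $\sigma$, and
\begin{equation}\label{range}
1\le\sigma y_j\le\delta^{-N},\qquad\sigma\tr(M_s^{(r)})^{-1}\le c^N\delta^{1-N}.
\end{equation}
In particular, \eqref{Lcond} holds.

Consider Step 2, with $X$, $R$ and $K$ belonging to $M_s^{(r)}$. By \eqref{cross} and \eqref{range}, $K\le\delta^{-N}$. The first identity in \eqref{inv} gives $\|R^{-1}\|\le\|(M^{(r)}_s)^{-1}\|$. Thus
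\[
\sum_{t\ge0}\tr\mathcal U^t\le m\tr(I-W)^{-1}=\frac m2\tr(I+\gamma R^{-1})\le\delta^{-N}.
\]
Lemma~\ref{lem:paths}(a) and \eqref{tail} now show that
\[
0\le X-H_k\le\frac{K\delta^{-N}}{L+1}X\le\delta^{2N}X .
\]
The same holds for $Y-G_k$. So $d(H_k,X)\le g^{1/4}$, and by Lemma~\ref{lem:paths}(c) the computed value of \eqref{Kest} is within a factor $2$ of $K$.

In (a), Theorem~\ref{thm:drift} provides a trial value with $K\le101N^4/\epsilon$. The selected one therefore has $K(M_s^{(r)})\le404N^4/\epsilon\le\kappa-N$. In (b), we have $K(M^{(0)})\le\kappa-N$. In either case, apply Theorem~\ref{thm:pivot}(a) successively, starting from the end where the bound is known. It shows that the third condition of \eqref{gap} holds for every shift.

We can thus apply Lemma~\ref{lem:recover} to each pass of Step 3. The truncation \eqref{product} adds a relative error $O(N\kappa/L)$ by Lemma~\ref{lem:paths}(c), which is covered by the last paragraph of the proof of Lemma~\ref{lem:recover}. As $r<N$ and $c_0\ge11$, all tolerances are admissible, and
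\begin{equation}\label{final}
d(\widetilde X,X(M_s))\le\kappa^{11r-c_0N}\le1/\kappa .
\end{equation}
This implies \eqref{goal}.

Now let $M$ be singular. Then $p^+=0$ occurs exactly once, at the last modification. Let $\Delta$ be the diagonal projector onto the indices not yet eliminated at that time. The matrix $M+t\Delta$ is nonsingular for $t>0$. Apply to it the pivot order and the earlier multipliers used for $M$. Its Schur complement at the last modification is a small positive multiple of $\Delta$, so adding $\delta p\Delta$ is a true pivot shift. The resulting matrices differ from the $M^{(j)}$ only by diagonal terms that tend to zero with $t$. Their SDA blocks have the same zero patterns as those for $t=0$ and converge to them. For small $t$, the run for $M$ is therefore a perturbed run for $M+t\Delta$. So \eqref{final} holds with $M+t\Delta$ in place of $M$, and \eqref{limit} completes the proof.
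\end{proof}

\section{Floating-Point Implementation and Comparisons}
An operation count alone could hide a working precision that depends on the data. We show that it does not. We use the standard model with unit roundoff $\mathbf u$ and without overflow or underflow.

\begin{theorem}\label{thm:float}
Theorem~\ref{thm:main} holds in floating-point arithmetic with mantissas of $O(N^2\log N\log(N/\epsilon))$ bits in case \textup{(a)} and $O(N^2\log N\log(\overline K/\epsilon))$ bits in case \textup{(b)}.
\end{theorem}
\begin{proof}
The only subtractions are the differences $\gamma-M_{ii}$. They amplify errors by a bounded factor because $\gamma\ge2M_{ii}$. In the distance $d$, the error of a sum of nonnegative numbers is at most the largest error of its terms, and the errors of factors and divisors add. Each stage of GTH elimination, of substitution or of Step 1 thus multiplies the error by at most a constant and adds $O(N\mathbf u)$. A complete solve, and likewise Step 1, commits an error of at most $c^N\mathbf u$.

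Regard the computed pivot order, shift multipliers and values of $\gamma$ as exact parameters. They define exact matrices $M^{(j)}$, whose data are known with error $c^N\mathbf u$. By the matrix-tree theorem, used as in entrywise perturbation theory for Markov chains (compare~\cite{OC}), each entry of \eqref{SDA} is a quotient of polynomials in $[\,P_k\;\;w_k\,]$ with nonnegative coefficients and degree at most $N+1$. One SDA step therefore multiplies the inherited error by at most $2N+2$. Since $k\ge N$, the error after $k$ steps is at most $(cN)^k\mathbf u$. The rounding error in \eqref{product} is $O(NL\mathbf u)$.

With $O(k\log N)$ bits, all these errors are less than $1/(2L)$. The computation is then a perturbed run in the sense of the proof of Theorem~\ref{thm:main}, with room left for the limit argument in the singular case.
\end{proof}

Each operation lengthens the exponents by at most a bounded number of bits. Hence \eqref{goal} can be achieved in time polynomial in $N$, $\log(1/\epsilon)$ and the length of floating-point input whose exponents are written in binary.

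The next two examples explain why there are two shifts.

\begin{example}\rm
Let $A=B=D=\dg(1,t)$ and $C=0$, where $0<t<1$. Then $K(M_s)=4$ for all $s$. Nevertheless, for $\gamma\ge1$ the relative error of $(H_k)_{22}$ is
\[
\left(\frac{\gamma-t}{\gamma+t}\cdot\frac{\gamma-st}{\gamma+st}\right)^{2^k}.
\]
Reducing it to $1/2$ takes at least $\log_2(1/t)-O(1)$ steps for every $s\in[1,2]$. So the drift shift alone does not bound the cost of the SDA.
\end{example}

\begin{example}\label{ex:sqrt}\rm
For $t>0$ let
\[
D=\bb1+t&-t\\0&t\eb,\qquad C=\bb1\\0\eb,\qquad B=[\,1\;\;0\,],\qquad A=1 .
\]
Then $M$ is nonsingular and $M\one\ge0$. The entries of $X=[\,x_1\;\;x_2\,]$ satisfy
\[
x_1^2-(2+t)x_1+1=0,\qquad x_2=\frac{tx_1}{1-x_1+t}.
\]
Thus $x_1=1-\sqrt t+O(t)$, and $x_2/\sqrt t\to1$ as $t\to0$.
\end{example}

\begin{corollary}
No deterministic algorithm that uses a bounded number of the operations $+,-,\times,/$ and comparisons computes $X(M)$ with entrywise relative error at most $1/2$ for all nonsingular M-matrices of order $3$.
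\end{corollary}
\begin{proof}
Apply such an algorithm to Example~\ref{ex:sqrt}. Every comparison tests the sign of a rational function of $t$, so the algorithm follows one path for all small $t>0$. Its approximation to $x_2$ is then a fixed rational function. This function is zero or asymptotic to a multiple of an integer power of $t$, whereas $x_2\sim\sqrt t$.
\end{proof}

\section{Conclusion}
Shifts that preserve the M-matrix structure are useful well beyond the transport equation. For every M-matrix with a triplet representation, the NARE can be solved to entrywise mixed error $\epsilon$ with an operation count and a mantissa length that depend only on $N$ and $\epsilon$. The drift shift removes near-criticality at all scales at once, and the pivot shift lets the SDA skip the ranges between those scales.

These are complexity results. The exponents and constants have not been optimized, no numerical experiments are reported, and we do not claim that the algorithm as stated competes with the SDA on well-scaled problems. It remains to lower the powers of $N$, and to decide whether the backward error can be removed when square roots are allowed.

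\end{document}
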